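# Adaptive solution of the Monge–Kantorovich problem on grids and random samples in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive method for the Monge–Kantorovich problem is devised that halves the primal-dual gap in every step, up to a rounding term. In every fixed dimension it solves the Euclidean transport problem between two integer histograms of mass $M$ on a cubic grid of $N$ points, with certified error $\varepsilon$, in $N^{1+o(1)}\log^{O(1)}(M/\varepsilon)$ operations. An almost linear bound also holds with high probability for independent samples of bounded densities on a cube, given with sufficiently many digits. Both results extend to the costs $|x-y|^q$ with fixed rational $q\ge1$, and for $q=2$ the computed plan is optimal. As a consequence, the optimal linear cost for densities of bounded variation on a $d$-dimensional cube can be enclosed in an interval of length $\varepsilon$ using $\varepsilon^{-d/2-o(1)}$ cell averages and operations. No deterministic method based on linear measurements has a smaller exponent. No regularity of solutions is assumed.

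**Mathematics Subject Classification.** 65K10, 65Y20, 49Q22, 90C08.

**Keywords and phrases.** Optimal transport, primal-dual gap, adaptive refinement, optimal complexity.

## 1. Introduction

### 1.1. Monge–Kantorovich problem

Let $\Omega=(0,1)^d$, $d\ge2$, and let $f=f^+-f^-\in L^1(\Omega)$ have mean zero. If each unit of mass pays the Euclidean distance that it travels, the least cost of moving $f^+$ to $f^-$ is the Wasserstein-1 or earth mover's distance. It has the two classical representations

$$
W(f)=\max_{|\nabla\phi|\le1}\int_\Omega f\phi\,dx=\inf_{-\operatorname{div}p=f}\int_\Omega|p|\,dx, \tag{1.1}
$$

where the fluxes $p$ have zero normal trace, *cf.* [6, 23]. Every admissible pair $(\phi,p)$ encloses $W(f)$ in an interval whose length is the primal-dual gap

$$
\int_\Omega |p|-p\cdot\nabla\phi\,dx. \tag{1.2}
$$

### 1.2. Adaptivity and computational cost

Bartels and Schön [6] used the integrand in (1.2) to refine finite element meshes. In planar experiments they observed errors of order $N^{-2/d}$ with $N$ nodes. Their *a priori* rates require regular solutions, their convergence statement for adaptive meshes assumes that the estimator tends to zero, and the iteration numbers of their solvers grow under refinement.

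This raises the question whether an adaptive method can be proved to reach a gap of order $N^{-2/d}$ with about $N$ operations, solver included, under assumptions on the data alone. We show that this is possible, up to factors $N^{o(1)}$, for data of bounded variation on a cube of any fixed dimension. More generally, if the $L^1$ modulus of continuity of $f$ is bounded by $t^s$ with $0\le s\le1$, then a guaranteed error $\varepsilon$ is reached with

$$
\varepsilon^{-d/(1+s)-o(1)}
$$

cell averages of $f$ and operations. The exponent is optimal among deterministic methods that use linear measurements of $f$ (Theorem 6.3). Our method differs from that of [6] in that it refines a network of segments instead of a triangulation.

### 1.3. Discrete transport problems

The main result concerns the discrete problem. Let $X,Y\subset\{0,\dots,n-1\}^d$ carry positive integer masses with the same total $M$. Let the cost be $|x-y|^q$, with $d$ and the rational number $q\ge1$ fixed. Theorem 5.3 shows that a transport plan and an admissible potential with gap at most $\varepsilon$ can be computed deterministically with

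$$
S^{1+o(1)}\log^{O(1)}(nM/\varepsilon) \tag{1.3}
$$

operations, where $S=\#(X+Y)$ is the number of distinct sums $x+y$.

For histograms on a grid with $N=n^d$ points we have $S\le2^dN$. The work is then almost linear in the size of the input, although the linear program has up to $N^2$ unknowns. If $X$ and $Y$ consist of $N$ independent samples of densities bounded by $\Theta$, rounded to a grid with $n\ge\Theta N$, then (1.3) holds with $S=\Theta N$ with probability at least $1-1/n$.

### 1.4. Earlier complexity bounds

Almost linear time algorithms for minimum cost flows [8, 11], applied to the complete bipartite graph, need $N^{2+o(1)}$ operations. On grids this graph can be replaced by one of linear size for the $\ell^1$ and $\ell^\infty$ distances, but the exact reduction in [7] for the Euclidean distance still has quadratically many arcs. For $q=2$ the separable network of [4] leads to $N^{1+1/d+o(1)}$ operations [15].

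For arbitrary planar point sets and up to logarithmic factors, the bound $N^2$ is known for general masses [2], and $N^{3/2}$ for high accuracy with unit masses [1]. For two planar samples of a common distribution, which need not have a density, an expected time of about $N^{7/4}$ is obtained in [13].

Near linear approximation schemes exist in every fixed dimension, but they depend polynomially on the accuracy. For instance, the bound in [12] contains the factor $\varepsilon^{-(d+2)}$. First order and multilevel methods for (1.1) are analyzed in [14, 19], and sparse active set strategies are developed in [5, 22]. We are not aware of a published bound for $d\ge3$ that is almost linear in $N$ and polylogarithmic in $1/\varepsilon$, either for $q=1$ or for $q=2$. The conditional lower bounds of [21], for very slowly growing dimension, suggest that some assumption on the point sets is needed.

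### 1.5. Adaptive networks

Mass is routed through hubs on hyperplanes that separate sources from sinks. Given an admissible potential, we refine these hyperplanes only where a nearly tight route crosses them. Each pair $(x,y)$ is then connected by a path whose excess cost is bounded, up to rounding, by the slack of the pair. Solving the flow problem on this network and averaging the old and new potentials halves the gap.

The central point is that the network is small for *every* admissible potential. A hub with source list $X_T$ and sink list $Y_T$ accounts for at least $\max\{\#X_T,\#Y_T\}$ different midpoints $(x+y)/2$. Nearly tight segments with a common midpoint are nearly parallel, so on each scale a midpoint belongs to a bounded number of hubs.

Several ingredients are classical. The grouping of pairs is a well-separated pair decomposition [10]. Hubs on separating hyperplanes occur in [3], and the quadratic smallness of detours is exploited in [18]. The estimate for crossing segments is a quantitative form of the fact that transport rays do not cross, *cf.* [9], and the use of $x+y$ as a coordinate goes back to Minty [20]. Reaching high accuracy by repeatedly approximating reduced costs is a scaling idea, used for shortest paths in [17]. Our contributions are the refinement rule, the bounds on the size of the resulting networks, and their consequences for complexity.

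### 1.6. Outline

Section 2 fixes notation and states the result on network flows that we use. Section 3 contains two geometric estimates. The networks are constructed in Section 4, and the adaptive iteration is analyzed in Section 5. Section 6 determines the complexity of the continuous problem. Appendix A explains how potentials are recovered from optimal flows.

## 2. Preliminaries

### 2.1. Plans and potentials

We fix $d\ge2$ and a rational number $q\ge1$, and set $c(x,y)=|x-y|^q$. Constants $C$ depend only on $d$ and $q$, and logarithms have base two. Operations are counted on a random access machine, with arithmetic charged polynomially in the number of digits.

Let $n\ge2$ be a power of two, let $\Lambda=\{0,\dots,n-1\}^d$, and let $X,Y\subset\Lambda$ be nonempty. They carry positive integer masses $\mu^+$ and $\mu^-$ with the same total $M$. A *plan* is a function $\gamma:X\times Y\to[0,\infty)$ with marginals $\mu^\pm$, stored through its nonzero entries. A *potential* is a pair $\phi=(\phi^+,\phi^-)$ of functions on $X$ and $Y$. It is *admissible* if its *slack*

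$$
r(x,y)=c(x,y)-\phi^+(x)+\phi^-(y)
$$

is nonnegative on $X\times Y$. We set

$$
I(\gamma)=\sum_{x,y}c(x,y)\gamma(x,y),\qquad K(\phi)=\sum_x\phi^+(x)\mu^+(x)-\sum_y\phi^-(y)\mu^-(y).
$$

For admissible $\phi$ the optimal cost lies between $K(\phi)$ and $I(\gamma)$. The gap $I(\gamma)-K(\phi)=\sum r(x,y)\gamma(x,y)$ is the discrete form of (1.2).

### 2.2. Networks

The vertices of a *network* $G$ are the sources $X$, the sinks $Y$, and further vertices called *hubs*. Vertices are kept distinct even if they occupy the same point. An arc leads from a source to a sink, from a source to a hub, or from a hub to a sink. Arcs have nonnegative costs and unlimited capacities. We write $\operatorname{dist}_G(x,y)$ for the least cost of a path from $x$ to $y$.

**Theorem 2.1** (Minimum cost flows, [8, Thm. 1.1]). *For a directed graph with $m$ arcs, integral demands and capacities bounded by $U$, and integral costs bounded by $V$, an exact minimum cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log V$.*

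The flow may be taken to be integral, since a fractional flow can be rounded in near linear time without increasing its cost [16]. We use the following consequence, which is proved in Appendix A.

**Lemma 2.2** (Network solver). *Let $\delta\le1$ be a power of two and let $\Gamma\ge1$ be an integer. Suppose that $G$ has $m$ arcs with costs in $\delta\mathbb Z$, that every path costs at most $\Gamma$, and that $c\le\operatorname{dist}_G<\infty$ on $X\times Y$. With $m^{1+o(1)}\log^{O(1)}(2M\Gamma/\delta)$ operations one can compute an integral plan $\gamma$ and a potential $\psi$ with values in $\delta\mathbb Z\cap[-\Gamma,\Gamma]$ such that*

$$
I(\gamma)\le K(\psi),\qquad \psi^+(x)-\psi^-(y)\le\operatorname{dist}_G(x,y)\quad\text{on }X\times Y.
$$

### 2.3. Blocks and interfaces

A *block* of size $L\in\{1,2,4,\dots,n\}$ is a pair $B=(Q,Q')$ of cubes in $[0,n)^d$ of the form

$$
Q=L(\alpha+[0,1)^d),\quad Q'=L(\alpha'+[0,1)^d),\qquad \alpha,\alpha'\in\mathbb Z^d,\quad 2\le|\alpha-\alpha'|_\infty\le3.
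$$

Every pair $x,y\in\Lambda$ with $|x-y|_\infty\ge2$ belongs to $Q\times Q'$ for some block. To see this, take the largest $L$ for which the indices of the cubes containing $x$ and $y$ differ by at least two. The indices of their parents differ by at most one, so that $|\alpha-\alpha'|_\infty\le3$.

Let $\widehat Q_B$ be the closed cube of side $4L$ centered halfway between the centers of $Q$ and $Q'$. It contains both cubes and has diameter $\rho L$, where $\rho=4\sqrt d$. We fix a coordinate unit vector $e_B$ along which the two centers differ by at least $2L$. For $x\in Q$ and $y\in Q'$ we then have

$$
L\le|(x-y)\cdot e_B|\le|x-y|\le\rho L. \tag{2.1}
$$

The *interface* $Z_B$ is a closed cube of dimension $k$, and each pair $(x,y)\in Q\times Q'$ has a *crossing point* $z_{xy}\in Z_B$. They are defined as follows.

- If $q=1$, then $k=d-1$ and $Z_B$ is the section of $\widehat Q_B$ through its center orthogonal to $e_B$. The cubes $Q$ and $Q'$ lie on opposite sides of this hyperplane, at distance at least $L/2$ from it. We let $z_{xy}$ be the point where the segment $[x,y]$ meets $Z_B$.
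- If $q>1$, then $k=d$, $Z_B=\widehat Q_B$, and $z_{xy}=(x+y)/2$.

## 3. Geometric estimates

### 3.1. Detours

We set $\ell(x,z)=2^{q-1}|x-z|^q$ and define the excess cost of a route through $z$ by

$$
\Delta_{xy}(z)=\ell(x,z)+\ell(z,y)-c(x,y).
$$

**Lemma 3.1** (Quadratic detours). *There is an integer $\kappa\ge\rho^4$, depending only on $d$ and $q$, such that for every block $B=(Q,Q')$ of size $L$ and all $x\in Q$, $y\in Q'$, $z\in Z_B$,*

$$
\kappa^{-1}L^{q-2}|z-z_{xy}|^2\le\Delta_{xy}(z)\le\kappa L^{q-2}|z-z_{xy}|^2. \tag{3.1}
$$

*Proof.* Set $u=(y-x)/|y-x|$ and $w=z-z_{xy}$.

Let $q=1$, and let $t(z)$ be the distance from $z$ to the line through $x$ and $y$. We have $w\cdot e_B=0$, and $|u\cdot e_B|\ge1/\rho$ by (2.1). Hence

$$
t(z)^2=|w|^2-(w\cdot u)^2\ge\rho^{-2}|w|^2. \tag{3.2}
$$

Both $a=z-x$ and $a=y-z$ satisfy

$$
t(z)^2=(|a|+a\cdot u)(|a|-a\cdot u)\le2\rho L\,(|a|-a\cdot u).
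$$

Adding the two inequalities gives $\Delta_{xy}(z)\ge t(z)^2/(\rho L)\ge\rho^{-3}|w|^2/L$.

For the upper bound we use

$$
|a+w|\le|a|+\frac{a\cdot w}{|a|}+\frac{|w|^2}{2|a|}
$$

with $a=z_{xy}-x$ and $a=z_{xy}-y$. These vectors have opposite directions and lengths at least $L/2$. The linear terms cancel, and $\Delta_{xy}(z)\le2|w|^2/L$.

Let $q>1$. Then $\Delta_{xy}(z)=|x-y|^qF(w/|x-y|)$, where

$$
F(v)=2^{q-1}\big(|u/2+v|^q+|u/2-v|^q\big)-1.
$$

This function is even and strictly convex, and $F(0)=0$. It is smooth near the origin, where its Hessian $4q(\mathrm{Id}+(q-2)u\otimes u)$ is positive definite. Thus $F(v)/|v|^2$ lies between two positive constants for $0<|v|\le\rho$. By rotation invariance the constants do not depend on $u$, and (2.1) implies (3.1). □

### 3.2. Pairs with a common midpoint

**Lemma 3.2** (Common midpoints). *Let $r$ be the slack of an admissible potential. If $(x,y),(x',y')\in X\times Y$ belong to the same block of size $L$ and $x+y=x'+y'$, then*

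$$
L^{q-2}|z_{xy}-z_{x'y'}|^2\le\kappa\big(r(x,y)+r(x',y')\big).
$$

*Proof.* For $q>1$ the left-hand side vanishes. For $q=1$ write

$$
x=o-a,\quad y=o+a,\qquad x'=o-a',\quad y'=o+a',
$$

and set $u=a/|a|$ and $u'=a'/|a'|$. We have $|x-y'|=|x'-y|=|a+a'|$ and $r(x,y')+r(x',y)\ge0$. Since $|a|,|a'|\ge L/2$, it follows that

$$
\begin{aligned}
r(x,y)+r(x',y')&\ge2\big(|a|+|a'|-|a+a'|\big)\ge\frac{(|a|+|a'|)^2-|a+a'|^2}{|a|+|a'|}\\
&=\frac{|a||a'|}{|a|+|a'|}\,|u-u'|^2\ge\frac L4|u-u'|^2.
\end{aligned}
$$

The point $z_{x'y'}$ has the form $o+\lambda u'$ with $|\lambda|\le\rho L/2$. Its distance from the line through $x$ and $y$ is therefore at most $\rho L|u-u'|/2$. By (3.2),

$$
|z_{x'y'}-z_{xy}|^2\le\frac{\rho^4L^2}{4}|u-u'|^2\le\rho^4L\big(r(x,y)+r(x',y')\big).\qquad\square
$$

## 4. Adaptive networks

### 4.1. Refinement of interfaces

Throughout this section $\phi$ is an admissible potential with slack $r$, and $\delta\le1$ is a power of two. We obtain $c_\delta$ and $\ell_\delta$ by rounding $c$ and $\ell$ up to multiples of $\delta$.

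A *cell* of level $i\ge0$ is one of the $2^{ik}$ closed cubes that result from $i$ dyadic subdivisions of an interface $Z_B$. For a cell $T$ with center $z_T$ and diameter $h_T$, in a block of size $L$, we set

$$
\tau_T=\kappa L^{q-2}h_T^2.
$$

The slack of the route through $z_T$ is $r_T(x,y)=a_T^+(x)+a_T^-(y)$, where

$$
a_T^+(x)=\ell_\delta(x,z_T)-\phi^+(x),\qquad a_T^-(y)=\ell_\delta(z_T,y)+\phi^-(y).
$$

For all pairs $(x,y)\in X\times Y$ in the block we have

$$
0\le r(x,y)+\Delta_{xy}(z_T)\le r_T(x,y)\le r(x,y)+\Delta_{xy}(z_T)+2\delta. \tag{4.1}
$$

**Algorithm 4.1** (Network construction). Insert an arc of cost $c_\delta(x,y)$ for every $(x,y)\in X\times Y$ with $|x-y|_\infty\le1$. For every block $B=(Q,Q')$ for which $X\cap Q$ and $Y\cap Q'$ are nonempty, process the cell $Z_B$ with these two sets as candidate lists. A cell $T$ with candidate lists $\widehat X_T,\widehat Y_T$ is processed as follows.

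(1) Create a hub at $z_T$. Insert arcs from all points of $\widehat X_T$ to the hub and from the hub to all points of $\widehat Y_T$, with costs given by $\ell_\delta$.

(2) Find minimizers $x^*\in\widehat X_T$ of $a_T^+$ and $y^*\in\widehat Y_T$ of $a_T^-$.

(3) Form the lists

$$
X_T=\{x\in\widehat X_T:r_T(x,y^*)\le4\tau_T\},\qquad Y_T=\{y\in\widehat Y_T:r_T(x^*,y)\le4\tau_T\}.
$$

(4) If $r_T(x^*,y^*)\le4\tau_T$ and $\tau_T>\delta$, process all $2^k$ children of $T$ with candidate lists $X_T,Y_T$.

The lists $X_T$ and $Y_T$ are both nonempty if $r_T(x^*,y^*)\le4\tau_T$, and both empty otherwise. The work for a cell is proportional to the number of arcs that it creates. In particular, pairs of candidates are never enumerated.

**Proposition 4.2** (Approximation). *The network $G$ of Algorithm 4.1 satisfies*

$$
c(x,y)\le\operatorname{dist}_G(x,y)\le c(x,y)+r(x,y)+3\delta\qquad\text{for all }(x,y)\in X\times Y.
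$$

*Proof.* The lower bound follows from $\Delta_{xy}\ge0$. The upper bound is clear if $|x-y|_\infty\le1$. Otherwise we choose a block containing $(x,y)$.

Consider a processed cell $T$ of this block with $z_{xy}\in T$, $x\in\widehat X_T$ and $y\in\widehat Y_T$. The cell $Z_B$ has these properties. Lemma 3.1 gives $\Delta_{xy}(z_T)\le\tau_T$. If $\tau_T>\max\{r(x,y),\delta\}$, then $r_T(x,y)\le4\tau_T$ by (4.1). By the minimality of $x^*$ and $y^*$, the cell is refined and $x\in X_T$, $y\in Y_T$. Thus one of its children has the same three properties.

Since $\tau_T$ is divided by four at each level, we arrive at such a cell with $\tau_T\le\max\{r(x,y),\delta\}$. The path through its hub costs at most $c(x,y)+\tau_T+2\delta$. □

### 4.2. Size of the network

**Lemma 4.3** (Bounded overlap). *For every processed cell $T$ and all $(x,y)\in X_T\times Y_T$ we have*

$$
r(x,y)\le8\tau_T,\qquad|z_T-z_{xy}|\le3\kappa h_T. \tag{4.2}
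$$

*If $\mathcal T_{B,i}$ is the set of processed cells of level $i$ in the block $B$, then*

$$
\sum_{T\in\mathcal T_{B,i}}(\#X_T+\#Y_T)\le C\,\#\bigcup_{T\in\mathcal T_{B,i}}(X_T+Y_T). \tag{4.3}
$$

*Proof.* The function $r_T$ is nonnegative and is the sum of a function of $x$ and a function of $y$. Therefore

$$
r_T(x,y)=r_T(x,y^*)+r_T(x^*,y)-r_T(x^*,y^*)\le8\tau_T.
$$

Together with (4.1) and the lower bound in (3.1), this proves (4.2).

Suppose that $T,T'\in\mathcal T_{B,i}$ and that $x+y=x'+y'$ with $(x,y)\in X_T\times Y_T$ and $(x',y')\in X_{T'}\times Y_{T'}$. Both slacks are at most $8\tau_T$, so Lemma 3.2 gives $|z_{xy}-z_{x'y'}|\le4\kappa h_T$. With (4.2) we obtain

$$
|z_T-z_{T'}|\le10\kappa h_T.
$$

The centers of the cells of level $i$ lie on a grid with spacing at least $h_T/\sqrt d$. Hence any vector belongs to at most $(20\kappa\sqrt d+1)^d$ of the sets $X_T+Y_T$.

Finally, if the two lists are nonempty, then $X_T+Y_T$ contains a translate of each of them. Thus $\#X_T+\#Y_T\le2\,\#(X_T+Y_T)$, and summation over $T$ proves (4.3). □

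**Proposition 4.4** (Size estimate I). *For every admissible potential, the number of arcs of $G$ is at most*

$$
C\,\#(X+Y)\,\log n\,\log(n/\delta).
$$

*Proof.* There are $1+\log n$ block sizes. A cell of level $i$ has $\tau_T\le Cn^q4^{-i}$, so at most $C\log(n/\delta)$ levels occur.

If $v\in X_T+Y_T$ for a cell of the block $B$, then $v/2\in\widehat Q_B$. For given $v$ and $L$ this holds for at most $C$ blocks. By (4.3), the lists of all cells with given block size and given level therefore have total length at most $C\,\#(X+Y)$.

A cell of positive level with parent $T$ creates $\#X_T+\#Y_T$ arcs, and $T$ has at most $2^d$ children. This bounds the number of all such arcs. The direct arcs and the cells of level zero contribute at most $C(\#X+\#Y)\log n$ further arcs, and $\#X+\#Y\le2\,\#(X+Y)$. □

### 4.3. Random point sets

Random sets have large sum sets, but they are evenly spread over thin tubes. This leads to a second bound for the same algorithm.

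**Assumption (R).** Each of $X$ and $Y$ is the set of values of $N$ independent random points in $\Lambda$. Each of these points takes any given value with probability at most $\Theta n^{-d}$, where $\Theta\ge1$ and $n\ge\Theta N$.

This covers samples of densities bounded by $\Theta$ on the unit cube, truncated to $\log n$ binary digits and rescaled. The points need not be identically distributed.

**Proposition 4.5** (Size estimate II). *Under Assumption (R) the following holds with probability at least $1-1/n$. For all admissible potentials and all $\delta$, the number of arcs of $G$ is at most*

$$
C\,\Theta N\,\log^3n\,\log(n/\delta).
$$

*Proof.* For a block $(Q,Q')$ of size $L$, a cell $T$ of level $i$ with $2^i\le L$, and a point $y\in\Lambda\cap Q'$, let

$$
A(T,y)=\{x\in\Lambda\cap Q:|z_{xy}-z_T|\le3\kappa h_T\}.
$$

We define $A'(T,x)\subset\Lambda\cap Q'$ symmetrically. There are at most $Cn^{3d}$ such sets, and they do not depend on $X$, $Y$, $\phi$ or $\delta$.

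Each of them has at most $CL^d2^{-ik}$ elements. For $q>1$ this holds because it lies in a ball of radius $6\kappa h_T\le CL2^{-i}$, and $L2^{-i}\ge1$. For $q=1$ we split $\Lambda\cap Q$ into $L$ layers parallel to $Z_B$. On each layer the map $z_{xy}\mapsto x$ is a homothety with center $y$ and ratio at most $8$. The layer thus contains at most $C(L2^{-i})^{d-1}$ points of $A(T,y)$.

A sum $\Sigma$ of independent indicator variables with mean $E$ satisfies $\mathbb E\,2^\Sigma\le e^E$, and hence $\mathbb P(\Sigma\ge2E+t)\le2^{-t}$. Set $\nu=\Theta Nn^{-d}$. By a union bound, with probability at least $1-1/n$ each of the above sets contains at most $C(\nu L^d2^{-ik}+\log n)$ points of $X\cup Y$. We assume that this event occurs.

Let $P_L=\max\{1,\nu L^d\}$, and let $i_*$ be the largest integer with $2^{i_*k}\le P_L$. Since $\nu L\le1$, we have $P_L\le L^k$ and $2^{i_*}\le L$. By (4.2), $X_T\subset A(T,y)$ for every $y\in Y_T$, and $Y_T\subset A'(T,x)$ for every $x\in X_T$. Consequently,

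$$
\#X_T+\#Y_T\le CP_L2^{-ik}\log n\qquad\text{for }T\in\mathcal T_{B,i},\ i\le i_*.
$$

The lists on each level $i\le i_*$ of the block thus have total length at most $CP_L\log n$.

On level $i_*$ there are at most $P_L$ cells, with lists of length at most $C\log n$. The products $X_T\times Y_T$ on this level contain at most $CP_L\log^2n$ pairs in total. Lists only shrink under refinement, so (4.3) bounds their total length on each deeper level by $CP_L\log^2n$.

The algorithm uses at most $C\min\{N,(n/L)^d\}$ blocks of size $L$. The sum of $P_L$ over these blocks is at most $C(N+\nu n^d)\le C\Theta N$. We conclude by summing over sizes and levels as in Proposition 4.4. □

## 5. Iterative solution

### 5.1. Reduction of the gap

We assume without loss of generality that the tolerance $\varepsilon\le1/2$ is a power of two. The numbers $U_j$ below are rational upper bounds for the costs of the plans. They avoid comparisons between sums of roots.

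**Algorithm 5.1** (Adaptive iteration). Let $\delta$ be the largest power of two with $\delta\le\varepsilon/(6M)$. Let $\gamma_0$ be the integral plan obtained by pairing the masses greedily. Set $\phi_0=0$, $U_0=M\lceil(\sqrt d\,n)^q\rceil$ and $j=0$.

(1) If $\eta_j=U_j-K(\phi_j)\le\varepsilon$, return $(\gamma_j,\phi_j,U_j)$.

(2) Construct the network for $\phi_j$ with Algorithm 4.1.

(3) Compute $\gamma$ and $\psi$ on this network as in Lemma 2.2.

(4) Set

$$
\phi_{j+1}^+=\tfrac12(\phi_j^++\psi^+-3\delta),\qquad\phi_{j+1}^-=\tfrac12(\phi_j^-+\psi^-).
$$

(5) Set $(\gamma_{j+1},U_{j+1})=(\gamma,K(\psi))$ if $K(\psi)<U_j$, and $(\gamma_{j+1},U_{j+1})=(\gamma_j,U_j)$ otherwise. Replace $j$ by $j+1$ and go to (1).

**Proposition 5.2** (Contraction). *Every $\phi_j$ is admissible, $I(\gamma_j)\le U_j$, and*

$$
\eta_{j+1}\le\tfrac12\eta_j+\tfrac14\varepsilon.
$$

*Proof.* The first two statements hold for $j=0$. If $\phi_j$ is admissible, then Lemma 2.2 and Proposition 4.2 give

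$$
\psi^+(x)-\psi^-(y)\le2c(x,y)-\phi_j^+(x)+\phi_j^-(y)+3\delta.
$$

This says that $\phi_{j+1}$ is admissible. The inequality $I(\gamma)\le K(\psi)$ shows that step (5) preserves the bound on the cost. Finally, $U_{j+1}\le\frac12(U_j+K(\psi))$, so that

$$
\eta_{j+1}=U_{j+1}-\tfrac12K(\phi_j)-\tfrac12K(\psi)+\tfrac32\delta M\le\tfrac12\eta_j+\tfrac14\varepsilon.\qquad\square
$$

### 5.2. Total work

**Theorem 5.3** (Almost linear complexity). *Fix $d\ge2$ and a rational $q\ge1$. Let $X,Y\subset\{0,\dots,n-1\}^d$ carry positive integer masses with total $M$, let $0<\varepsilon\le1/2$, and set $b=\log(nM/\varepsilon)$. After at most $Cb$ iterations, Algorithm 5.1 returns an integral plan $\gamma$, an admissible potential $\phi$, and a number $U$ with*

$$
K(\phi)\le\min I\le I(\gamma)\le U\le K(\phi)+\varepsilon.
$$

*For every $\beta>0$ it uses at most $C_\beta S^{1+\beta}b^{C}$ operations, where $S$ may be chosen as follows.*

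*(i) For all $X$ and $Y$ one can take $S=\#(X+Y)\le2^dn^d$.*

*(ii) Under Assumption (R) one can take $S=\Theta N$ with probability at least $1-1/n$, simultaneously for all masses and all $\varepsilon$.*

*If $q$ is an even integer, then $\gamma$ is an optimal plan.*

*Proof.* Proposition 5.2 implies $\eta_j\le2^{-j}U_0+\varepsilon/2$. This gives the number of iterations and the chain of inequalities. By Propositions 4.4 and 4.5, every network has at most $CSb^4$ arcs. The event in Proposition 4.5 covers all admissible potentials, so the dependence of the iterates on the sample is harmless.

All paths cost at most $\Gamma=\lceil Cn^q\rceil$. By induction, the values of $\phi_j$ lie in $2^{-j}\delta\mathbb Z$ and are bounded by $\Gamma+3\delta$. These values and the coordinates of the hubs thus have $O(b)$ binary digits. Each of the numbers $c(x,y)$, $\ell(x,z_T)$ and $\tau_T$ is a root of fixed order of a rational number with $O(b)$ digits. All roundings and comparisons can therefore be carried out exactly with $b^{O(1)}$ operations.

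The relevant blocks and the direct arcs are found by sorting the points according to their dyadic cubes. Hence each network is built with $Sb^{O(1)}$ operations. Lemma 2.2 now gives the asserted bound.

If $q$ is even, then $I(\gamma)$ and $\min I$ are integers, because there is an integral optimal plan. They differ by less than one and are therefore equal. □

**Remark 5.4.**

(i) The set $X+Y$ enters only the analysis and is never computed.

(ii) Propositions 4.4, 4.5 and 5.2 do not depend on the flow solver. For histograms on a grid with $N$ points they reduce the transport problem to $O(b)$ flow problems with $O(Nb\log N)$ arcs each.

(iii) The bounds are asymptotic. The constants grow rapidly with $d$, and no claim about practical performance is made.

## 6. Complexity of the continuous problem

In this section $q=1$, and functions on $\Omega$ are extended by zero. For $0\le s\le1$ we let $F_s$ be the set of all $f\in L^1(\Omega)$ with mean zero such that

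$$
\|f(\cdot+w)-f\|_{L^1(\mathbb R^d)}\le|w|^s\qquad\text{for all }w\in\mathbb R^d\setminus\{0\}.
$$

Among functions with mean zero, $F_0$ contains those with $\|f\|_{L^1}\le1/2$, and $F_1$ contains those whose total variation in $\mathbb R^d$ is at most one. Larger bounds are covered by scaling.

### 6.1. *A posteriori* estimate

Let $h=2^{-J}$ with $J\ge1$. We denote by $\mathcal N_h$ the set of centers of the cubes $h(\alpha+[0,1)^d)$, $\alpha\in\mathbb Z^d$, and by $E_z$ the cube with center $z$. Let $(m_z)_{z\in\mathcal N_h}$ be numbers with sum zero that vanish for $z\notin\Omega$, and set $f_h=h^{-d}m_z$ on $E_z$. The associated discrete problem has sources $X=\{m_z>0\}$, sinks $Y=\{m_z<0\}$ and masses $|m_z|$. We disregard the trivial case $f_h=0$.

For $0\le j\le J$ let $\mathcal Q_j$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^jh$. Let $Q^*$ be the cube concentric with $Q$ and three times as wide. We define the data term

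$$
\operatorname{osc}_h=\frac h8\sum_{i=1}^d\sum_{z\in\mathcal N_h}|m_{z+he_i}-m_z|
+\frac d2\sum_{j=0}^J2^{-j}h\sum_{Q\in\mathcal Q_j}\min\Big\{\int_{Q^*}f_h^+\,dx,\int_{Q^*}f_h^-\,dx\Big\}. \tag{6.1}
$$

It can be evaluated with $O(h^{-d})$ arithmetic operations.

**Proposition 6.1** (*A posteriori* estimate). *Let $\gamma$ be a plan and $\phi$ an admissible potential for the discrete problem. Formulas (6.2) and (6.4) below define a bounded flux $p_h$ and a function $\phi_h$ that are admissible in (1.1) for $f_h$ and satisfy*

$$
K(\phi)-\operatorname{osc}_h\le\int_\Omega f_h\phi_h\,dx\le W(f_h)\le\int_\Omega|p_h|\,dx\le I(\gamma).
$$

*Proof.* Let $\chi_h$ be $h^{-d}$ times the indicator function of $(-h/2,h/2)^d$, and set

$$
p_h(\xi)=\sum_{x,y}\gamma(x,y)\,(x-y)\int_0^1\chi_h\big(\xi-y-t(x-y)\big)\,dt. \tag{6.2}
$$

This field vanishes outside $\Omega$, and its $L^1$ norm is at most $I(\gamma)$. For $v\in C^1(\mathbb R^d)$ we have

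$$
\int_\Omega p_h\cdot\nabla v\,dx=\sum_{x,y}\gamma(x,y)\big((v*\chi_h)(x)-(v*\chi_h)(y)\big)=\int_\Omega f_hv\,dx.
$$

Thus $p_h$ is admissible.

The function $\bar\phi(\xi)=\min_{y\in Y}(\phi^-(y)+|\xi-y|)$ is 1-Lipschitz on $\mathbb R^d$. It satisfies $\bar\phi\ge\phi^+$ on $X$ and $\bar\phi\le\phi^-$ on $Y$, so that $\sum_zm_z\bar\phi(z)\ge K(\phi)$. Let $u_h$ be its piecewise multilinear interpolant with nodes $\mathcal N_h$. The mean of $u_h$ over $E_z$ is $A_1\cdots A_d\bar\phi(z)$, where

$$
A_ig(z)=\tfrac18g(z-he_i)+\tfrac34g(z)+\tfrac18g(z+he_i).
$$

The operators $A_i$ map 1-Lipschitz functions to 1-Lipschitz functions, and summation by parts gives

$$
\sum_zm_z(A_ig-g)(z)=-\frac18\sum_z(m_{z+he_i}-m_z)\big(g(z+he_i)-g(z)\big).
$$

Applying the operators one at a time, we obtain

$$
\int_\Omega f_hu_h\,dx\ge K(\phi)-\frac h8\sum_{i=1}^d\sum_z|m_{z+he_i}-m_z|. \tag{6.3}
$$

The interpolant need not be 1-Lipschitz, and we correct it next. The value $u_h(\xi)$ is the expectation of $\bar\phi$ at a random node with mean $\xi$ and total variance at most $dh^2/4$. Choosing the nodes for $\xi$ and $\zeta$ independently, we find

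$$
u_h(\xi)-u_h(\zeta)\le\big(|\xi-\zeta|^2+dh^2/2\big)^{1/2}.
$$

For $\xi,\zeta\in\Omega$ let $j\in\{0,\dots,J\}$ be minimal with $|\xi-\zeta|_\infty\le2^jh$. The right-hand side exceeds $|\xi-\zeta|$ by at most $\frac d2\,2^{-j}h$. For $j=0$ this follows from $\sqrt{d/2}\le d/2$, and for $j\ge1$ from $|\xi-\zeta|>2^{j-1}h$. Moreover, both points lie in $Q^*$, where $Q\in\mathcal Q_j$ contains $\xi$.

Let $\mathcal Q_j^+$ consist of those $Q\in\mathcal Q_j$ for which the minimum in (6.1) is attained by $f_h^+$, and let $\mathcal Q_j^-$ consist of the others. With

$$
\sigma^\pm=\frac d2\sum_{j=0}^J2^{-j}h\sum_{Q\in\mathcal Q_j^\pm}\mathbf 1_{Q^*}
$$

we have shown that $u_h(\xi)-u_h(\zeta)\le|\xi-\zeta|+\sigma^+(\xi)+\sigma^-(\zeta)$ on $\Omega\times\Omega$. Therefore

$$
\phi_h(\xi)=\inf_{\zeta\in\Omega}\big(u_h(\zeta)+\sigma^-(\zeta)+|\xi-\zeta|\big) \tag{6.4}
$$

is 1-Lipschitz and satisfies $u_h-\sigma^+\le\phi_h\le u_h+\sigma^-$ in $\Omega$. It follows that

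$$
\int_\Omega f_h\phi_h\,dx\ge\int_\Omega f_hu_h\,dx-\int_\Omega f_h^+\sigma^++f_h^-\sigma^-\,dx.
$$

The last integral equals the second term in (6.1). With (6.3) this proves the first asserted inequality. The two inequalities involving $W(f_h)$ follow from (1.1). □

### 6.2. *A priori* estimate

**Proposition 6.2** (*A priori* estimate). *If $f\in F_s$ and $\sum_z|m_z-\int_{E_z}f\,dx|\le2h^2$, then*

$$
W(f-f_h)\le Ch^{1+s},\qquad\operatorname{osc}_h\le Ch^{1+s}\sum_{j=0}^J2^{-j(1-s)}\le Ch^{1+s}\log(2/h).
$$

*Proof.* The perturbation of the cell integrals changes both quantities by at most $Ch^2$, so we may assume $m_z=\int_{E_z}f\,dx$. For a cube $A$ of side $t$ and the mean $f_A$ of $f$ over $A$ we have

$$
\int_A|f-f_A|\,dx\le t^{-d}\int_{|w|_\infty\le t}\int_A|f(x+w)-f(x)|\,dx\,dw.
$$

Hence every family of cubes of side $t$ with overlap at most $3^d$ satisfies

$$
\sum_A\int_A|f-f_A|\,dx\le Ct^s. \tag{6.5}
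$$

Since $f-f_h$ has mean zero on each $E_z$, this gives $W(f-f_h)\le\sqrt d\,h\|f-f_h\|_{L^1}\le Ch^{1+s}$.

The first term in (6.1) is at most $dh^{1+s}/8$. For the second, note that $A=Q^*$ is a union of cubes $E_z$, so that $\int_Af_h^\pm\,dx\le\int_Af^\pm\,dx$. We have $f^-\le|f-f_A|$ if $f_A\ge0$, and $f^+\le|f-f_A|$ otherwise. The minimum in (6.1) is thus at most $\int_A|f-f_A|\,dx$. By (6.5), its sum over $\mathcal Q_j$ is at most $C(2^jh)^s$. □

### 6.3. Optimal complexity

**Theorem 6.3** (Optimal complexity). *Let $\Omega=(0,1)^d$ with fixed $d\ge2$, let $s\in[0,1]$ be fixed, and let $0<\varepsilon\le1/2$.*

*(i) There is a deterministic algorithm that, for every $f\in F_s$, computes numbers*

$$
W^-\le W(f)\le W^+\le W^-+\varepsilon
$$

*with $\varepsilon^{-d/(1+s)-o(1)}$ operations. Its input consists of the integrals of $f$ over the cells of one uniform grid, each with $O(\log(1/\varepsilon))$ binary digits. It also yields a piecewise constant $f_h$ with $W(f-f_h)\le\varepsilon$ and, through (6.2) and (6.4), an admissible pair $(\phi_h,p_h)$ for $f_h$ with*

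$$
\int_\Omega|p_h|-p_h\cdot\nabla\phi_h\,dx\le\varepsilon.
$$

*(ii) Suppose that a deterministic method accesses $f$ only through adaptively chosen linear functionals, and approximates $W(f)$ with error at most $\varepsilon$ for all $f\in F_s$. Then in the worst case it evaluates at least $C^{-1}\varepsilon^{-d/(1+s)}-1$ functionals.*

*Proof.* (i) Given $h$, approximate the integrals over the cells in $\Omega$ by multiples of $\theta=h^{d+2}$ with errors at most $\theta$. Change one of them so that their sum is zero. The resulting numbers $m_z$ satisfy the hypothesis of Proposition 6.2. If they all vanish, we take $\phi_h=0$, $p_h=0$, and $U=K(\phi)=0$ below.

Otherwise, we divide lengths by $h$ and masses by $\theta$. After a translation this gives an integer problem on $\Lambda$ with $n=1/h$ and $M\le C/\theta$. Theorem 5.3(i) solves it with tolerance $1/2$ in $h^{-d-o(1)}$ operations. Scaling back, we obtain $\gamma$, $\phi$ and $U$ with $I(\gamma)\le U\le K(\phi)+h^2$.

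Let $E\le Ch^{1+s}$ be a rational upper bound for $W(f-f_h)$, as provided by Proposition 6.2. Since $|W(f)-W(f_h)|\le W(f-f_h)$, Proposition 6.1 shows that

$$
W^-=K(\phi)-\operatorname{osc}_h-E,\qquad W^+=U+E
$$

enclose $W(f)$. Their difference is at most $Ch^{1+s}\log(2/h)$, and it also bounds $E$ and the gap of $(\phi_h,p_h)$. This quantity is at most $\varepsilon$ for a dyadic $h$ with

$$
h^{-d}\le C\big(\varepsilon^{-1}\log(1/\varepsilon)\big)^{d/(1+s)}.
$$

(ii) Let the method evaluate $R$ functionals on the input $f=0$, and let $n$ now be the least integer with $n^d\ge2(R+1)$. Fix a nonzero function $g\in C_c^\infty(\Omega)$ with mean zero, $|g|\le1$ and $|\nabla g|\le1$. Consider the functions

$$
g_a(x)=\sum_{\alpha\in\{0,\dots,n-1\}^d}a_\alpha\,g(nx-\alpha),\qquad|a_\alpha|\le1.
$$

The vectors $a$ for which all $R$ functionals vanish on $g_a$ form a nonempty compact polytope. At a vertex of this polytope at most $R$ entries lie in $(-1,1)$, since otherwise the vertex could be moved in two opposite directions within the polytope. For such a vertex we therefore have $\|g_a\|_{L^2}^2\ge\frac12\|g\|_{L^2}^2$.

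Since

$$
\|g_a(\cdot+w)-g_a\|_{L^1}\le\min\{2,n|w|\}\le2n^s|w|^s,
$$

the function $f=\frac12n^{-s}g_a$ belongs to $F_s$. Testing with the 1-Lipschitz function $g_a/n$ gives

$$
W(f)\ge\tfrac14n^{-1-s}\|g\|_{L^2}^2.
$$

The method receives the same answers for $f$ and for $0$, so $W(f)\le2\varepsilon$. Together with $n^d\le2^{d+1}(R+1)$, this proves the claim. □

**Remark 6.4.**

(i) For $s=1$, a grid with $N$ cells gives a guaranteed error of order $N^{-2/d}\log N$ with $N^{1+o(1)}$ operations. Up to subpolynomial factors this is the rate observed in [6], now measured in total work.

(ii) Lipschitz functions extend without increase of their constant. The enclosure of $W(f)$ therefore also applies to convex subdomains of $\Omega$, provided that the extension of $f$ by zero lies in $F_s$. On nonconvex domains the gradient constraint corresponds to the geodesic distance, and this case is not covered.

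## Appendix A. Recovery of potentials

We prove Lemma 2.2 with the classical perturbation that removes degeneracy from transportation problems.

*Proof of Lemma 2.2.* The network is acyclic, so capacities equal to the total supply impose no restriction. Theorem 2.1, applied to the costs divided by $\delta$, gives an integral optimal flow with cost $W_G\in\delta\mathbb Z$. At each hub we pair incoming and outgoing amounts greedily. Together with the flow on the direct arcs, this gives an integral plan $\gamma$ with at most $m$ nonzero entries. Since $c\le\operatorname{dist}_G$, we have $I(\gamma)\le W_G$.

Fix $y_0\in Y$ and set $A=2\Gamma\,\#X/\delta+1$. We solve a second flow problem on $G$, with supplies $A\mu^+(x)+1$ and demands $A\mu^-(y)$, where the demand at $y_0$ is increased by $\#X$.

Consider a connected component of the undirected graph of arcs that carry flow. Its net supply is zero. If it does not contain $y_0$, then its number of sources is divisible by $A>\#X$. It then contains no source, and hence no sink. All sources and sinks are therefore connected to $y_0$.

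Let $\psi$ be an optimal dual solution of the second problem with $\psi(y_0)=0$. Its drop along any arc is at most the cost of the arc, with equality if the arc carries flow. Its restrictions $\psi^+$ to $X$ and $\psi^-$ to $Y$ can thus be found by a graph search from $y_0$. They take values in $\delta\mathbb Z$ and satisfy

$$
\psi^+(x)-\psi^-(y)\le\operatorname{dist}_G(x,y)\le\Gamma.
$$

Every source and every sink is an endpoint of a path that carries flow, and the endpoints of such a path satisfy $\psi^+(x)\ge\psi^-(y)$. Taking $y=y_0$ above gives $\psi^+\le\Gamma$, and therefore $\psi^-\le\Gamma$. Some source has $\psi^+(x)\ge\psi^-(y_0)=0$, which gives $\psi^-\ge-\Gamma$, and therefore $\psi^+\ge-\Gamma$. The same bounds hold for an optimal dual solution $\psi_*$ of the first problem with $\psi_*(y_0)=0$.

The two dual problems have the same constraints. Hence $K(\psi)\le K(\psi_*)=W_G$ and

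$$
AK(\psi)+\sum_x\psi^+(x)\ge AK(\psi_*)+\sum_x\psi_*^+(x).
$$

This shows that $0\le W_G-K(\psi)\le2\Gamma\,\#X/A<\delta$. Both $W_G$ and $K(\psi)$ belong to $\delta\mathbb Z$, so $K(\psi)=W_G\ge I(\gamma)$. Since $\#X\le M$, all integers involved have $O(\log(2M\Gamma/\delta))$ digits, and Theorem 2.1 gives the bound on the work. □
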